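# Convergence in Bounded Time in Semi-Anonymous and Aggregative Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning drives a multi-agent system toward a maximizer of its potential function. For Lipschitz semi-anonymous potential games, the best known bounds on the time to come within $\varepsilon$ of the maximum are roughly linear in the number of players and exponential in $1/\varepsilon$. We construct a memoryless, uncoupled, asynchronous variant whose convergence time is independent of the number of players and polynomial in $1/\varepsilon$. It applies to large games whose potential is a Lipschitz function of a $d$-dimensional aggregate, $d\ge2$, even if no two agents are alike. At any fixed confidence level the time is $\tilde O(\varepsilon^{1-d})$, which is optimal among local rules up to a logarithmic factor. A version of the rule tolerates adversarial replacement of a constant fraction of the players per unit time. Finally, we show that every reversible anonymous rule with positive rates needs time linear in the number of players and exponential in $1/\varepsilon$.

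## I. Introduction

One way to design a distributed control system is to give each agent a utility function and a rule for revising its action. When the utilities are aligned with the system objective, the result is a potential game [17]. The designer then wants a rule that finds the global maximum of the potential quickly, although the game may have many inefficient equilibria.

Log-linear learning [5] and its binary version [16] find this maximum in the long run. However, with $n$ players the wait can be exponential in $n$. Shah and Shin [20] reduced it to roughly linear in anonymous games by letting revision rates depend on the state. Borowski and Marden [6] extended this to games with $m$ populations. With $s$ actions and a $\lambda$-Lipschitz potential, their bound has the form
$$n\log\log n\cdot(ms\lambda/\varepsilon)^{O(ms/\varepsilon)},$$
where about $n$ revisions occur per unit time. Thus every agent revises on the order of $n$ times. Maddux, Ouhamma and Kamgarpour [15] obtained bounds polynomial in $1/\varepsilon$ when the potential has a fixed optimality gap, but these also grow with $n$.

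In evolutionary game theory, convergence is called fast when the waiting time stays bounded as $n$ grows [11]. This is known for certain coordination games [14] and for games with a suitably dominant equilibrium [19]. With shocks common to many agents, bounded time also suffices to approach some Nash equilibrium [2]. These results do not locate the maximum of a general potential.

We ask how fast that maximum can be found by agents who have no memory, no common clock, and no access to the value of the potential. Our contributions are as follows.

– We introduce *circulating log-linear learning*. Theorem 1 shows that its convergence time is independent of $n$ and polynomial in $1/\varepsilon$. Heterogeneity enters this time only through the dimension of the aggregate on which the potential depends. Corollary 1 covers all sufficiently large games of the class studied in [6].

– Theorem 2 shows that near-optimal behavior survives the adversarial replacement of $\Omega(n)$ agents per unit time. The entry and exit result of [6] allows $O(1)$ changes per unit time.

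– Theorem 3 shows that the time in Theorem 1 is optimal up to logarithmic factors. Theorem 4 shows that both the factor $n$ and an exponential in $1/\varepsilon$ are unavoidable for reversible rules such as those of [5], [6], [20].

A planner with memory could simply search a grid of aggregates, as the mediator in [9] does. The difficulty is to search with no memory and no initialization, using only individual utility differences. We do this by storing the record of the search in the aggregate itself. Several ingredients have precedents: irreversible acceleration of random walks [7], [10], an auxiliary variable that accumulates energy changes [8], registers stored in a population [1], spanning-tree tours [12], and fluid approximation [4].

## II. Aggregative Potential Games

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a finite action set $\mathcal A_i$ and a utility function $U_i$. Let $s=\max_i|\mathcal A_i|$. Norms are Euclidean unless marked otherwise.

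**Definition 1.** The game is a *$\lambda$-Lipschitz aggregative potential game* if the following hold.

(i) Each action has a *footprint* $v_i(a_i)\in\mathbb R^k$ of norm at most one. The *aggregate* of a profile $a$ is $x(a)=\frac1n\sum_iv_i(a_i)$, and $X$ is the set of all aggregates.

(ii) There is a $\lambda$-Lipschitz function $\phi:X\to\mathbb R$ such that, for all $i$, $a$ and $b\in\mathcal A_i$,
$$U_i(b,a_{-i})-U_i(a)=\phi(x(b,a_{-i}))-\phi(x(a)).$$

We call this difference the *gain* of the switch, and $u=v_i(b)-v_i(a_i)$ its *step*. Let $\phi^\star=\max_X\phi$ and $K=\operatorname{conv}X$. Let $d$ be the dimension of $K$, and let $r$ be its inradius within its affine hull.

**Example 1** (Semi-anonymous games [6]). Suppose the agents form $m$ populations, where population $j$ has $n_j$ agents and $s_j$ actions. Give each population–action pair its own basis vector as a footprint. Then $X$ is the state space of [6], $d=\sum_j(s_j-1)$, and $r\ge\min_j n_j/(ns_j)$.

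**Example 2** (Resource allocation). Each agent has its own weight in $[0,1]$ and its own family of subsets of $k$ resources. Welfare is any Lipschitz function of the normalized loads, and utilities are marginal contributions to welfare. There may be $n$ populations, yet $d\le k$.

**Definition 2.** A *local rule* assigns a rate to each unilateral switch, with total rate at most $n$. The rates may depend on the action sets, the footprints and the current profile. They depend on the utilities only through the gains available at the current profile. The rule is *$(\varepsilon,p,T)$-efficient* if, for every $\lambda$-Lipschitz potential and every initial profile,
$$\Pr[\phi(x(t))\ge\phi^\star-\varepsilon]\ge1-p\qquad\text{for all }t\ge T.$$

The limit on the total rate fixes the same time scale as in [6].

## III. Main Results

Throughout, let $\eta=\varepsilon/\lambda\le1/2$ and $0<p\le1/2$, and put $P=s/(r\eta p)$.

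### A. Circulating Log-Linear Learning

At aggregate $x$, each agent has an independent Poisson clock of rate $\alpha(x)\le1$. When its clock ticks, agent $i$ draws a trial action $b$ from a distribution $q_i(\cdot\mid z(x))$. It adopts $b$ with probability
$$\frac{e^{\beta U_i(b,a_{-i})}}{e^{\beta U_i(b,a_{-i})}+e^{\beta U_i(a)}},\qquad\beta=\beta(x,u),\tag{1}$$
where $u$ is the step. The functions $\alpha,q_i,z,\beta$ are defined in Appendix B and do not depend on the utilities. An agent therefore observes only $x$, its own action, and one of its own gains.

The idea is as follows. The trial distributions move $x$ around a closed track that passes near every point of $K$ twice. Let $y$ be a coordinate across the track, and take $\beta$ inversely proportional to $\nabla y\cdot u$. The bias in (1) then displaces $y$ in proportion to the gain of each trial switch. These gains add up to the change in potential. Hence $y$ measures the potential relative to a reference level, although no agent knows either quantity.

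On the first pass, a one-sided restoring force raises the reference level to the best potential seen. On the second pass, the clocks slow down once the potential is again close to that level. The system rests there and then starts another lap.

### B. Aggregative and Semi-Anonymous Potential Games

**Theorem 1.** *For each $d\ge2$ there is a constant $C$, depending only on $d$, with the following property. If $n\ge P^C$, then circulating log-linear learning is $(\varepsilon,p,T)$-efficient with*
$$T\le\frac Cp\Big(\frac\lambda\varepsilon\Big)^{d-1}\log\frac\lambda\varepsilon\,\log\frac1p .$$

The bound on $T$ does not involve $n$, $s$, $r$ or the number of populations. No concavity or differentiability is assumed. In the setting of [6], it gives the following.

**Corollary 1.** *Consider a semi-anonymous potential game whose potential $\phi:X\to[0,1]$ is $\lambda$-Lipschitz in $\|\cdot\|_1$, with $\lambda\ge1$. Let $d=\max\{2,\sum_j(s_j-1)\}$ and $\varepsilon\in(0,1)$. There is $C=C(d)$ such that, if $n\ge(2\lambda/\varepsilon)^C$, a rule of the form (1) achieves*
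$$\mathbb E[\phi(x(t))]\ge\phi^\star-\varepsilon\qquad\text{for all }t\ge C\lambda^{d-1}\varepsilon^{-d}\log^2(2\lambda/\varepsilon).$$
*The rule may leave very small populations idle. If only one two-action population remains, it observes the counts in two halves of that population separately.*

Both results are proved in Appendix C. The speed has three costs relative to [6]. Agents observe the whole aggregate, and the design uses everyone's action sets. The coefficient $\beta$ is negative for some steps. The threshold on $n$, though polynomial, has a large exponent that we have not optimized.

### C. Time Varying Aggregative Potential Games

In a *replacement*, an agent exits and a newcomer with the same action set and footprints enters, playing any action. An adversary who knows the game and the past chooses the replacements. Unlike the model of [6], this keeps the composition of the system fixed. Here we use a second choice of $\alpha$, also given in Appendix B.

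**Theorem 2.** *For each $d\ge2$ there is $C=C(d)$ with the following property. Let $n\ge P^C$, let $T$ be as in Theorem 1, and allow at most $nP^{-C}$ replacements in each unit time interval. Then for each $t\ge T$, with probability at least $1-e^{-\sqrt n}$, the potential is at least $\phi^\star-\varepsilon$ during at least a fraction $1-p$ of $[t,t+T]$.*

### D. Lower Bounds

**Theorem 3.** *There is $c=c(d)>0$ with the following property. For any action sets and footprints with $\eta\le cr$ and $n\ge\eta^{-2}$, every $(\varepsilon,p,T)$-efficient local rule has*
$$T\ge\frac{c\,r^d}p\Big(\frac\lambda\varepsilon\Big)^{d-1}.$$

For fixed $d\ge2$ and $r$, Theorems 1 and 3 determine the optimal convergence time of large games up to logarithmic factors.

In Example 1, call a local rule *anonymous* if it treats the agents of each population symmetrically, so that $x(t)$ is a Markov chain. Call it *reversible* if this chain is reversible for every $\lambda$-Lipschitz potential.

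**Theorem 4.** *In Example 1, suppose $s_1\ge2$ and $1\le\eta n\le n_1/200$. Consider an anonymous, reversible local rule that gives every switch a positive rate. If it is $(\varepsilon,1/3,T)$-efficient, then*
$$T\ge\frac{n_1^2}{1000\,n}\exp\Big(\frac{n_1}{200\,n}\cdot\frac\lambda\varepsilon\Big).$$

Theorem 4 does not assume a Gibbs stationary distribution. The rule of Theorem 1 is anonymous and has positive rates, so reversibility is the only hypothesis it drops. Theorems 2–4 are proved in Appendices D–F.

## IV. Illustrative Examples

**Example 3** (Two actions). Consider one population choosing between two conventions. Any anonymous rule with positive rates is a birth–death chain and hence reversible. By Theorem 4, its worst-case time is at least of order $ne^{c\lambda/\varepsilon}$.

Now color half of the agents red and half blue, and let the two counts be observed separately. The game is unchanged, but $d=2$. For $p=1/3$, Theorem 1 gives time $O((\lambda/\varepsilon)\log(\lambda/\varepsilon))$. One payoff-irrelevant label removes both obstacles.

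**Example 4** (Sensor assignment). Suppose $n$ sensors with distinct strengths in $[1/2,1]$ each choose one of four regions. Let welfare be any Lipschitz function of the four normalized total strengths. The loads have a fixed sum, so $d=3$, and $r$ is bounded below by an absolute constant. As a semi-anonymous game this has $m=n$, and the bound of [6] is at least exponential in $n$. For fixed $p$, Theorem 1 gives time $\tilde O((\lambda/\varepsilon)^2)$.

## V. Conclusion

Memoryless, asynchronous agents can nearly maximize any Lipschitz potential of a low-dimensional aggregate with a bounded number of revisions each. The optimal time is $\tilde\Theta(p^{-1}(\lambda/\varepsilon)^{d-1})$, and reversible rules with positive rates cannot approach it.

Two questions remain. For the expected-potential criterion, Theorem 3 and Markov's inequality give a lower bound of order $\varepsilon^{1-d}$, while Corollary 1 gives $\tilde O(\varepsilon^{-d})$. We also have not determined whether Theorem 1 holds with $\beta\ge0$.

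## Appendix

### A. Markov chain preliminaries

For a finite chain with generator $\mathcal L$, the process $M_t=f(a(t))-f(a(0))-\int_0^t\mathcal Lf$ is a martingale. Suppose the total rate is at most $n$ and each jump changes $f$ by at most $b$. The Bernstein–Freedman inequality [13] gives
$$\Pr\Big[\sup_{t\le U}|M_t|\ge\xi\Big]\le2\exp\Big(-\frac{\xi^2}{2nUb^2+2b\xi}\Big).\tag{2}$$
This remains true under replacements if their increments are omitted from $M$.

For a discrete martingale started at zero with differences bounded by $b$, Azuma's inequality gives $\Pr[M_j\le-\xi]\le e^{-\xi^2/(2jb^2)}$.

For a chain with rates $Q$, transition kernel $\mathsf P_t$ and reversible measure $\pi$,
$$\sum_{x,x'}\pi(x)\mathsf P_t(x,x')(f(x)-f(x'))^2\le t\sum_{x,x'}\pi(x)Q(x,x')(f(x)-f(x'))^2.\tag{3}$$
This follows by diagonalizing and using $1-e^{-\xi}\le\xi$.

### B. Notation and Problem Formulation: Circulating Log-Linear Learning

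Below, $C$ and $c$ are positive constants depending only on $d$.

*Normalization.* Divide the utilities by $\lambda$, so that the required accuracy is $\eta$. By John's theorem [3], $K$ contains an ellipsoid whose dilation by $d$ about its center contains $K$. Its semi-axes lie in $[r/d,1]$. Project the footprints orthogonally onto the affine hull of $K$, and apply an affine map taking this ellipsoid to the unit ball of $\mathbb R^d$. No distance in $K$ shrinks. We may therefore assume
$$B(0,1)\subseteq K\subseteq B(0,d),\qquad\phi\text{ is 1-Lipschitz},\qquad\|u\|\le D:=2d/r\ \text{ for every step}.$$
Let $\operatorname{cl}(x)=\operatorname{dist}(x,\partial K)$ be the *clearance* of $x\in K$, and put $h=\eta/(100d^2)$.

*Trial distributions.* For $z'$ in the interior of $K$, the function
$$\xi\mapsto\frac1n\sum_i\log\sum_be^{\xi\cdot v_i(b)}-\xi\cdot z'$$
is strictly convex and coercive. At its minimizer, the mixed strategies proportional to $e^{\xi\cdot v_i(b)}$ have mean aggregate $z'$. For $\operatorname{cl}(z)\ge h$, let $q_i(\cdot\mid z)$ be the average of these strategies over $z'$ uniform in $B(z,h)$. It has full support. As an average over a translated ball, it is $(C/h)$-Lipschitz in $z$ with respect to $\|\cdot\|_1$.

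At a profile with aggregate $x$, let $\langle\cdot\rangle$ denote the average over a uniform agent $i$ and $b\sim q_i(\cdot\mid z)$. Conditioning on $z'$ and using Jensen's inequality gives, for every vector $e$,
$$\langle u\rangle=z-x,\qquad\langle(e\cdot u)^2\rangle\ge\frac{h^2\|e\|^2}{d+2}.\tag{4}$$

**Lemma 1** (The track). *For every $\zeta>0$ there are a smooth simple closed curve $\gamma:\mathbb R/L\mathbb Z\to K$, a smooth orthonormal normal frame $\nu=\nu_1,\dots,\nu_{d-1}$, and $L_1\in(0,L)$ with the following properties. Write $\ell(x)$ for the distance from $x$ to the curve.*

*(a) $\operatorname{cl}(\gamma)\ge4h$, $\ \|\gamma'\|\le\operatorname{cl}(\gamma)/(4d)\le1$, and $L\le Ch^{1-d}\log(1/h)$.*

*(b) Each of $\gamma[0,L_1]$ and $\gamma[L_1,L]$ passes within $\eta/10$ of every point of $K$. In particular, $L_1\ge1$ and $L-L_1\ge1$.*

*(c) The map $\Xi(\theta,y,w)=\gamma(\theta)+y\nu(\theta)+\sum_{j\ge2}w_j\nu_j(\theta)$ gives smooth coordinates on $\{\ell<ch\}$, in which $\ell^2=y^2+\|w\|^2$. The first two derivatives of $\Xi$ and $\Xi^{-1}$ are bounded by $h^{-C}$.*

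*(d) Let $\mathsf b(\theta)$ be the fraction of agents having a pair of actions with nonzero step $u$ such that $|\nu(\theta)\cdot u|\le2\zeta\|u\|$. Then $\int_0^L\mathsf b\le Cs^2h^{-d}\zeta$.*

*Proof:* **Step 1, a lattice cycle.** Take a cubical grid of side $h$, whose orientation is chosen in Step 3. Keep the closed cubes that meet $(1-(4+\sqrt d)h)K$. They are connected through faces, and their points have clearance at least $4h$. Each point of $K$ is within $\eta/10$ of every point of some kept cube.

Given a spanning tree of a face-connected family of cubes, we build a cycle as follows. Split each cube into $2^d$ subcubes labeled by $\{0,1\}^d$, mirroring the labels across common faces. In each cube, draw the cycle through the centers labeled
$$0,\ e_1,\ e_1+e_2,\ \dots,\ \mathbf 1,\ \mathbf 1-e_1,\ \dots,\ e_d .$$
Assign the edge that follows the raising of coordinate $j$ to the face where that coordinate is 1. Assign the edge that follows its lowering to the opposite face. Since $d\ge2$, each face receives its own edge, which runs along it.

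For each tree edge, replace the two facing assigned edges by the two edges joining their ends across the face. Each exchange merges two different cycles. The result is one simple cycle that visits every cube and passes between cubes only along tree edges.

Apply this to the kept cubes and delete one edge, obtaining a path of subcubes. Apply it again, with this path as the tree. Cut the new cycle at a vertex in the first subcube and a vertex in the last. Both arcs must visit every subcube of the path, and hence every kept cube.

**Step 2, smoothing.** Each vertex of the cycle is the center of its own cell of side $h/4$. Within each cell, replace the cycle by a smooth simple arc that stays in the interior of the cell and agrees with the cycle near its two ends. At each junction, choose a positively oriented frame of signed grid vectors, with the tangent first. Since $SO(d-1)$ is connected, these frames extend smoothly along the arcs and can be kept constant near the junctions.

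Up to translation and scaling, a finite list of framed arcs depending only on $d$ suffices. Compactness then gives (c) for the arclength parametrization.

Smooth the clearance along the curve by averaging over an arclength window of length $h$. Reparametrize with speed $1/(8d)$ times the result. This speed lies between $\operatorname{cl}/(16d)$ and $\operatorname{cl}/(4d)$, and its derivatives are polynomially bounded in $1/h$. So (c) persists.

Each kept cube contains length at most $Ch$, and the clearance varies within it by at most a factor $C$. Since $(1-t)K\subseteq\{\operatorname{cl}\ge t\}$, the set $\{\operatorname{cl}<t\}$ has volume at most $Ct$. Hence
$$L\le Ch^{1-d}\int_{\operatorname{cl}\ge4h}\frac{dx}{\operatorname{cl}(x)}\le Ch^{1-d}\log(1/h).$$

**Step 3, orientation.** For a uniformly random rotation $R$ and unit vectors $\nu,u$, we have $\Pr[|R\nu\cdot u|\le2\zeta]\le C\zeta$. Each agent has at most $s^2$ steps. So for some orientation, the integral of the fraction in (d) over the whole list of unit-scale model arcs is at most $Cs^2\zeta$. The track consists of at most $Ch^{-d}$ arcs of scale $h$, traversed at speed at least $ch$. This gives (d). ∎

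*Parameters.* Let $\bar L=C\eta^{1-d}\log(1/\eta)$ be an upper bound for both $L$ and $2+4\log(1+2d/h)$. Set
$$\tau=504\bar L/p,\qquad k_0=\lceil\log_2(4/p)\rceil,\qquad T=320k_0\tau+5\bar L .$$
This $T$ obeys the bound in Theorem 1.

Choose $\Lambda=P^C$ to exceed 1000 times each of $T$, $D$, $dh^{-2}$, $1/(ch)$, the Lipschitz constant of the $q_i$, the derivative bounds in (c), and the coefficient of $\zeta$ in (d). None of these depends on $\zeta$. Put
$$\iota=\Lambda^{-1},\quad\zeta=\Lambda^{-5},\quad\rho=\Lambda^{-7},\quad\delta=\Lambda^{-16},\quad G=J=\Lambda^2,\quad\mu=\delta G,$$
and assume $n\ge\Lambda^{120}$.

*The rule outside the tube.* Call $\{\ell\le4\rho\}$ the *tube*. Outside it, choose a nearest point $\hat x$ of the track and set
$$z(x)=\hat x+h(\hat x-x)/\ell(x),\qquad\beta=0.$$

*The rule in the tube.* Put $Y=y/\delta$. The phase $\theta$ determines one of three modes, and the *set point* is
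$$Y^\circ(\theta,Y)=\begin{cases}0&\theta\in[0,\iota)&\text{(reset)},\\ \min\{0,\max\{Y,-3d\}\}&\theta\in[\iota,L_1)&\text{(scan)},\\ \max\{Y,-3d\}&\theta\in[L_1,L),\ Y<-\eta/2&\text{(select)},\\ 3&\theta\in[L_1,L),\ Y\ge-\eta/2&\text{(select)}.\end{cases}$$
Define
$$F(x)=\partial_\theta\Xi+G\big(\delta Y^\circ\nu(\theta)-x+\gamma(\theta)\big),\qquad z(x)=x+2F(x).$$
In the coordinates $(\theta,Y,w)$, the vector $F$ has components $(1,\,G(Y^\circ-Y),\,-Gw)$. Since $\|z-\gamma(\theta)\|\le2\|\gamma'(\theta)\|+h$, Lemma 1(a) gives $\operatorname{cl}(z)\ge h$. Finally, set
$$\beta(x,u)=\begin{cases}\dfrac{2\delta n}{\nabla y(x)\cdot u}&\text{if }|\nabla y(x)\cdot u|>\zeta\|u\|,\\[2mm]0&\text{otherwise.}\end{cases}$$

*Clocks.* Put $Z=n(y-\delta)$. One tick changes $Z$ by at most $J$. The *rest zone* is
$$\mathcal Z=\Big\{\ell\le3\rho,\quad L_1+\tfrac1{4G}\le\theta\le L-\tfrac1{4G},\quad1\le Y\le2\Big\},$$
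and the *gate* is the part of $\mathcal Z$ where $Z\le3J$. For Theorem 1, set $\alpha=J/(n\mu\tau)$ in the gate. For Theorem 2, set $\alpha=1/(G\tau)$ throughout $\mathcal Z$. In both cases $\alpha=1$ elsewhere.

We call $\int\alpha(x(t))\,dt$ the *base time*. In base time all clocks have rate one.

### C. Proof of Theorem 1

The proof uses three lemmas. The first gives pathwise estimates. The second shows that, after one incomplete lap, the system rests only at near-optimal states. The third controls the random length of a rest.

Lemmas 2 and 3 are stated in base time. They allow up to $n\Lambda^{-27}$ replacements, so that they also serve for Theorem 2.

Let $t_0$ be the first time at which $\ell\le3\rho$. For $t\ge t_0$, define the *ideal phase* $\bar\theta(t)=\theta(t_0)+t-t_0$, and put
$$\bar Y^\circ=Y^\circ(\bar\theta,Y),\qquad H=\phi-Y,\qquad V=(Y+\eta/2)_+.$$
Here $H$ is the reference level described in Section III-A.

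**Lemma 2.** *From any initial profile, the following hold with probability at least $1-e^{-\sqrt n}$. First, $t_0\le\bar L$. The state lies in the tube on $[t_0,\Lambda]$, and $\ell\le2\rho$ on $[t_0+1,\Lambda]$. Moreover, for all $t_0\le t'\le t\le\Lambda$,*
$$|\theta(t)-\bar\theta(t)|\le\rho,\qquad|\phi(t)-\phi(t')|\le t-t'+\iota,\tag{5}$$
$$\Big|H(t)-H(t')+\int_{t'}^tG(\bar Y^\circ-Y)\Big|\le\iota,\tag{6}$$
$$V(t)-V(t')\ge\int_{t'}^t\mathbf 1_{\{Y\ge-\eta/2\}}\big(G(\bar Y^\circ-Y)-D\big)-\iota,\tag{7}$$
$$\Big|Y(t)-e^{-G(t-t')}Y(t')-\int_{t'}^tGe^{-G(t-\xi)}\bar Y^\circ(\xi)\,d\xi\Big|\le3\iota.\tag{8}$$

*Proof:* For a trial switch, write $\Delta f$ for the change it would cause in $f$, and let $\chi=\beta\Delta\phi/2$. Since $|n\Delta\phi|\le\|u\|$, we have $|\chi|\le\delta/\zeta=\Lambda^{-11}$. By (1), the generator is
$$\mathcal Lf=\tfrac12\big\langle(1+\tanh\chi)\,n\Delta f\big\rangle .$$

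**Step 1, attraction to the track.** Suppose $\ell\ge\rho$, and let $e=(x-\hat x)/\ell$. For any $v$,
$$\ell(x+v)\le\|x+v-\hat x\|\le\ell+e\cdot v+\|v\|^2/(2\ell).$$
Outside the tube, (4) gives $\mathcal L\ell\le-(\ell+h)/2+D^2/(n\rho)$. Inside it,
$$\mathcal L\ell\le-G\ell+3dG\delta+D\Lambda^{-11}+D^2/(n\rho).$$
Thus $\mathcal L\ell\le-\omega(\ell)$, where $\omega(\ell)=4\rho$ for $\ell\le4\rho$ and $\omega(\ell)=(\ell+h)/4$ otherwise. Since $\omega$ is nondecreasing, $\psi=\int_0^\ell d\xi/\omega(\xi)$ is concave in $\ell$. Hence
$$\mathcal L\psi\le-1\quad\text{when }\ell\ge\rho,\qquad0\le\psi\le\bar L-1.\tag{9}$$

**Step 2, drifts in the tube.** Taylor's theorem and $\langle u\rangle=2F$ give $|\mathcal L\theta-1|\le\Lambda^{-9}$. When $\beta\ne0$, the definition of $\beta$ gives the key identity
$$\tanh\chi\cdot\frac{\nabla y\cdot u}\delta=\frac{\tanh\chi}\chi\;n\Delta\phi,$$
where the quotient is read as 1 at $\chi=0$. Therefore, up to an error of at most $\Lambda^{19}/n$,
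$$\mathcal LY=G(Y^\circ-Y)+\tfrac12\Big\langle\mathbf 1_{\{\beta\ne0\}}\frac{\tanh\chi}\chi\,n\Delta\phi\Big\rangle .$$
In particular,
$$|\mathcal LY-G(Y^\circ-Y)|\le D.\tag{10}$$
Subtracting from $\mathcal L\phi$ and using $|1+\tanh\chi-\chi^{-1}\tanh\chi|\le2|\chi|$, we get
$$|\mathcal LH+G(Y^\circ-Y)|\le\Lambda^{-10}+\tfrac D2\big\langle\mathbf 1_{\{\beta=0,\ u\ne0\}}\big\rangle.\tag{11}$$
By convexity, $\mathcal LV\ge\mathbf 1_{\{Y\ge-\eta/2\}}\mathcal LY$.

**Step 3, fluctuations.** Apply (2) to $\psi$ on $[0,\Lambda]$. Apply it also to $H$, $V$ and $\theta$ (lifted to $\mathbb R$), from $t_0$ until the next exit from the tube. Each jump changes these quantities by at most $\Lambda^{19}/n$. So, except with probability $e^{-\sqrt n}$, all four martingales stay within $\Lambda^{-8}$ of zero.

Replacements contribute at most $\Lambda^{-8}$ in total. Hence each increment of the four quantities differs from its integrated drift by at most $3\Lambda^{-8}$.

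**Step 4, integration.** By (9), $t_0\le\bar L$. On an interval where $\ell\ge\rho$, the function $\psi$ falls at least at unit rate, up to the error above. After $t_0$, a maximal such interval starts either at $t_0$ with $\psi\le3/4$, or later with $\psi\le1/4+\iota$. An interval of the first kind ends before $t_0+1$. Since $\psi=\ell/(4\rho)$ in the tube, both claims about $\ell$ follow.

Integrating the drift of $\theta$ gives $|\theta-\bar\theta|\le4\Lambda^{-8}\le\rho$. Thus $\|x-\gamma(\bar\theta)\|\le5\rho$, which completes (5).

Because $\nabla y=\nu$ on the track, $\|\nabla y(x)-\nu(\bar\theta)\|\le5\Lambda\rho\le\zeta$. The average in (11) is therefore at most $\mathsf b(\bar\theta)$. By Lemma 1(d), the last term of (11) has integral at most $\Lambda^3\zeta=\Lambda^{-2}$.

The set points $Y^\circ$ and $\bar Y^\circ$ differ by at most $6d$, and only when $\bar\theta$ is within $\rho$ of a change of mode. Exchanging them costs at most $6dG\cdot2\rho\cdot3(\Lambda+2)\le\Lambda^{-3}$. This proves (6) and (7).

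Finally, put $E(t)=Y(t)-\int_{t_0}^tG(\bar Y^\circ-Y)$. By (5) and (6), $|E(t)-E(\xi)|\le|t-\xi|+2\iota$. By variation of constants, the expression inside the absolute value in (8) equals
$$e^{-G(t-t')}\big(E(t)-E(t')\big)+\int_{t'}^tGe^{-G(t-\xi)}\big(E(t)-E(\xi)\big)\,d\xi .$$
Its magnitude is at most $1/G+2\iota\le3\iota$. ∎

Let $t_1\le2\bar L$ be the first time, at or after $t_0$, at which $\bar\theta\equiv0\pmod L$. A *lap* is an interval $[t_1+jL,t_1+(j+1)L]\subseteq[0,\Lambda]$ with integer $j\ge0$. Call a state of $\mathcal Z$ *central* if $\ell\le2\rho$ and $L_1+\frac1{3G}\le\theta\le L-\frac1{3G}$. Let $\mathcal R$ be the part of the tube that is in select mode and has $0\le Y\le5/2$.

**Lemma 3.** *On the event of Lemma 2, the following hold.*

*(i) In every lap, each visit to $\mathcal Z$ is central and has $\phi\ge\phi^\star-3\eta/4$.*

*(ii) Every lap spends base time at least $1/(2G)$ in $\mathcal Z$. If there are no replacements, it visits the gate.*

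*(iii) All visits to $\mathcal Z$ before $t_1$ lie in one interval of length at most $1/G$, throughout which the state is in $\mathcal R$.*

*Proof:* Modes in this proof refer to the ideal phase. By (5), $\mathcal Z$ can be visited only in select mode. Jumps of $Y$ are at most $\iota$. Fix a lap.

**Step 1, reset.** Initially $|Y|\le4\rho/\delta=4\Lambda^9$. Since $G\iota=\Lambda$, (8) gives $|Y|\le4\iota$ at the end of the reset.

We claim that $H\le\phi^\star+6\iota$ for the rest of the lap. Given $t$, let $t'$ be the supremum of the times up to $t$ at which $Y\ge-4\iota$. Then $Y(t')\ge-5\iota$. On $(t',t]$ we have $Y<0$, and so $\bar Y^\circ\ge Y$. Now (6) gives $H(t)\le H(t')+\iota\le\phi^\star+6\iota$.

It follows that $Y=\phi-H\ge-2d-6\iota>-3d$. The floor at $-3d$ is therefore inactive.

**Step 2, scan.** Here $\bar Y^\circ=\min\{0,Y\}$. So $Y\le7\iota$ by (8), and $H$ is nondecreasing up to $\iota$ by (6). By Lemma 1(b), at some time in the scan $\phi\ge\phi^\star-\eta/10-2\iota$. At the end $t_s$ of the scan we therefore have
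$$H(t_s)\ge\phi^\star-\eta/10-10\iota .$$

**Step 3, selection.** By Lemma 1(b) again, $\phi\ge\phi^\star-\eta/10-2\iota$ at some time in select mode that is at least $\iota$ before the lap ends. At that time, Step 1 gives $Y\ge-\eta/10-8\iota\ge-\eta/4$. Let $t_c$ be the first time from $t_s$ onward with $Y\ge-\eta/4$. Put
$$I=\int_{t_s}^{t_c}G(\bar Y^\circ-Y)=\int_{t_s}^{t_c}\mathbf 1_{\{Y\ge-\eta/2\}}\,G(3-Y).$$
If $t_c=t_s$, then $I=0$. Otherwise $V(t_c)\le\eta/4+\iota$, and since $D\le\iota G$, (7) gives $(1-\iota)I\le\eta/4+2\iota$. In both cases $I\le\eta/4+3\iota$. By (6),
$$\phi(t_c)=H(t_c)+Y(t_c)\ge H(t_s)-I-\iota-\eta/4\ge\phi^\star-0.6\eta-14\iota.\tag{12}$$

**Step 4, passage through the rest zone.** After $t_c$, the value $Y$ stays at least $-\eta/2$ until the lap ends. Indeed, the set point would be 3 up to the first violation, and (8) would then give $Y\ge-\eta/4-3\iota$. Writing $g=G(t-t_c)$, we conclude from (8) that
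$$\big|Y(t)-3+(3-Y(t_c))e^{-g}\big|\le3\iota,\qquad\text{where }-1/8\le Y(t_c)\le7\iota .$$
Hence $Y<1$ for $g\le0.35$, $\ Y\in[1,2]$ for $g\in[1/2,1]$, and $Y>2$ for $g\ge2$.

For $g\in[0.35,2]$, Lemma 2 gives the conditions on $\ell$ and $\theta$ in the definition of a central state. In the same range, (5) and (12) give $\phi\ge\phi^\star-0.6\eta-16\iota\ge\phi^\star-3\eta/4$. Without replacements, the first state after $t_c$ with $Y\ge1$ has $Z\le J$, so it lies in the gate. This proves (i) and (ii).

For (iii), let $t'\le t$ be visits to $\mathcal Z$ before $t_1$. As above, the set point is 3 on $[t',t]$. By (8), $Y\ge1-3\iota$ there. Since $Y(t)\le2$, (8) also forces $t-t'\le1/G$ and $Y\le5/2$ on $[t',t]$. By (5), the actual phase stays in select mode. ∎

We now return to real time, with the clocks of Theorem 1 and no replacements. Count the ticks of all agents together, and let $j_0=\lceil\Lambda^{40}\rceil$.

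**Lemma 4.** *Start from any profile whose aggregate is in the gate.*

*(i) The real time spent in the gate before leaving $\mathcal R$ exceeds $320k_0\tau$ with probability at most $2^{-k_0}+\iota$.*

*(ii) If the state is central, then $j_0$ ticks occur by real time $t$ with probability at most $42t/\tau+\iota$.*

*Proof:* **Step 1, increments of $Z$.** Let $\Delta Z$ be the change at one tick. Its conditional mean is $\delta\mathcal LY$, which by (10) is at least $\mu/4$ in $\mathcal R$. Azuma's inequality shows that
$$Z_j\ge\mu j/8>3J\quad\text{for all ticks }j\ge j_0\text{ up to the exit from }\mathcal R,\tag{13}$$
except with probability at most $\sum_{j\ge j_0}e^{-\mu^2j/(512J^2)}\le\iota/2$.

During the first $j_0$ ticks, $x$ moves by at most $\Lambda^{-78}$. So it stays in $\mathcal R$ with $|Y-1|\le1/2$. From a central start, it is in the gate during these ticks exactly when $0\le Z\le3J$.

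Let $S$ be the initial value of $\frac12\langle(\nabla y\cdot u)^2\rangle$. By (4), $\iota\le S\le J^2$. In this neighborhood the set point is 3, so $z(x)$ is $5\Lambda^3$-Lipschitz. One tick alters one agent's action, moves $\nabla y$ by at most $\Lambda^2/n$, and moves each $q_i$ by at most $5\Lambda^5/n$. It therefore changes $\frac12\langle(\nabla y\cdot u)^2\rangle$ by at most $\Lambda^{10}/n$. Throughout the first $j_0$ ticks, conditionally on the past,
$$\mu\le\mathbb E\,\Delta Z\le3\mu,\qquad S/2\le\mathbb E(\Delta Z)^2\le2S.\tag{14}$$
Also $\mu J/S\le\Lambda^{-11}$. All processes below are stopped at tick $j_0$. We use the bounds $1-\xi+\xi^2/3\le e^{-\xi}\le1-\xi+\xi^2$ for $|\xi|\le1$.

**Step 2, the rest is not too long.** Let $\kappa_1=\mu/(2S)$. By (14), $\mathbb Ee^{-\kappa_1\Delta Z}\le1$, so $W=1-e^{-\kappa_1(Z+J)}$ is a submartingale. Define $\Theta$ by $\Theta(0)=0$ and
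$$\Theta'(W)=\min\{1,\ W_+/(5\kappa_1J)\}.$$
It is convex and nondecreasing, so $\Theta(W)\in[0,1]$ is a submartingale.

For a tick in the gate, $W$ lies in $[0,5\kappa_1J]$ both before and after the tick, and $|\Delta W|\ge\kappa_1|\Delta Z|/2$. Hence
$$\mathbb E\,\Delta\Theta\ge\frac{\mathbb E(\Delta W)^2}{10\kappa_1J}\ge\frac\mu{160J}.$$
Ticks in the gate occur at total rate $J/(\mu\tau)$. So from any stopping time, the expected remaining gate time before tick $j_0$ is at most $160\tau$. Applying Markov's inequality $k_0$ times in succession, and then (13), proves (i).

**Step 3, the rest is not too short.** Let $\kappa_2=18\mu/S$. By (14), $\mathbb Ee^{-\kappa_2\Delta Z}\ge1$. Define $\Psi$ by $\Psi(0)=0$ and
$$\Psi'(Z)=\kappa_2e^{-\kappa_2Z}\min\{1,(Z/J-1)_+\}.$$
A tick from $Z<0$ leaves $\Psi$ at zero. For a tick from $Z>3J$, the function $\Psi$ equals a constant minus $e^{-\kappa_2Z}$ over the whole range of the jump, so $\mathbb E\,\Delta\Psi\le0$. In the gate, the bounds $0\le\Psi'\le\kappa_2$ and $\Psi''\le\kappa_2/J$ give
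$$\mathbb E\,\Delta\Psi\le3\kappa_2\mu+\kappa_2S/J\le21\mu/J .$$
The real-time drift of $\Psi$ is thus at most $21/\tau$. Its expectation at time $t$ is at most $3\kappa_2J+21t/\tau$.

If tick $j_0$ has occurred and (13) holds, then $\Psi\ge e^{-2\kappa_2J}-e^{-\kappa_2\mu j_0/8}\ge1/2$. Markov's inequality and $6\kappa_2J\le\iota/2$ prove (ii). ∎

*Proof of Theorem 1:* The initial profile is arbitrary, so by the Markov property it suffices to treat $t=T$.

Apply Lemma 4(i) at the first visit to the gate. Except with probability $e^{-\sqrt n}+p/4+\iota$, both its bound and the event of Lemma 2 hold. By Lemma 3(iii), base time $t_1$ is then reached by real time $2\bar L+320k_0\tau=T-3\bar L$.

Let $\sigma$ be the first real time from $T-3\bar L$ onward at which the state is in the gate. Outside the gate, real time and base time advance together. So on the event above, Lemma 3(ii) gives $\sigma\le T-\bar L$. By Lemma 3(i), the state at $\sigma$ is central and has $\phi\ge\phi^\star-3\eta/4$.

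Now apply Lemma 4(ii) at the stopping time $\sigma$. The probability that this state is central and $j_0$ further ticks occur within time $3\bar L$ is at most $126\bar L/\tau+\iota=p/4+\iota$. If fewer ticks occur, the potential changes by at most $j_0D/n\le\eta/4$ between $\sigma$ and $T$.

Therefore $\phi(x(T))\ge\phi^\star-\eta$ except with probability $e^{-\sqrt n}+p/2+2\iota\le p$. ∎

*Proof of Corollary 1:* Leave idle every population that has one action or fewer than $\varepsilon n/(8d\lambda)$ agents. At most $d$ of these have a choice of actions, so fixing them lowers the attainable maximum by at most $\varepsilon/4$. Treat idle agents as having one action with zero footprint.

If no population remains, we are done. If the remaining dimension is one, split the remaining population into two nearly equal halves. The resulting game has dimension between 2 and $d$, at most $d+1$ actions per agent, inradius at least $c\varepsilon/\lambda$, and Euclidean Lipschitz constant at most $\sqrt{2d}\,\lambda$.

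Apply Theorem 1 with accuracy $\varepsilon/4$ and $p=\varepsilon/2$. Since $\phi\in[0,1]$, the expected loss is at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$. ∎

### D. Proof of Theorem 2

Choose $C$ so that $P^C\ge\Lambda^{120}$. Condition on the history up to time $t-T$ and restart base time there. We may suppose that replacements stop after real time $t+T$. There are then at most $(2T+1)nP^{-C}\le n\Lambda^{-27}$ of them. So Lemmas 2 and 3 apply with probability at least $1-e^{-\sqrt n}$. Base time advances no faster than real time, so their horizon covers every lap that meets $[t,t+T]$.

By Lemma 3(iii), the first lap starts within real time $2\bar L+\tau\le T$ of the restart. By Lemma 3(ii), each lap takes real time at least $\tau/2$. Hence $[t,t+T]$ meets at most $2T/\tau+2$ laps.

By Lemma 3(i), the potential can be below $\phi^\star-\eta$ only outside $\mathcal Z$, where each lap spends real time at most $\bar L$. The total is at most $\bar L(2T/\tau+2)\le4\bar LT/\tau\le pT$. ∎

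### E. Proof of Theorem 3

We return to the original coordinates, in which a switch moves $x$ by at most $2/n\le\eta$. The proof adapts the hidden-peak argument of [18].

Every point of $K$ is the mean aggregate of some independent mixed strategies, and that aggregate has total variance at most $1/n$. So every point of $K$ is within $n^{-1/2}\le\eta$ of $X$. By rounding a packing of the inscribed ball, we obtain $x_0,\dots,x_M\in X$ at mutual distances at least $12\eta$, with $M\ge\max\{4,c(r/\eta)^d\}$. Let $B_j=B(x_j,5\eta)$, and define the $\lambda$-Lipschitz potentials
$$\phi_0=(2\varepsilon-\lambda\|x-x_0\|)_+,\qquad\phi_j=\max\{\phi_0,\ 4\varepsilon-\lambda\|x-x_j\|\}\quad(j\ge1).$$
The $\varepsilon$-optimal states of $\phi_j$ lie in $B_j$. Outside $B_j$, all gains under $\phi_j$ and $\phi_0$ agree, so the two processes can be coupled until they reach $B_j$. Efficiency for $\phi_j$ therefore implies that, from any profile, the $\phi_0$ process visits $B_j$ within time $T$ with probability at least $1/2$.

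Run the $\phi_0$ process. During $[T,2T]$ it visits at least $M/2$ of $B_1,\dots,B_M$ in expectation. The balls are $2\eta$ apart. So leaving one of these for any other ball takes at least $\eta n$ switches, all made from states outside $B_0$.

Efficiency for $\phi_0$ bounds the expected time outside $B_0$ during $[T,2T]$ by $pT$. The expected number of such switches is therefore at most $npT$. Thus $\eta n(M/2-1)\le npT$, which gives $T\ge\eta M/(4p)$. ∎

### F. Proof of Theorem 4

Let the *level* $j\in\{0,\dots,n_1\}$ be the number of agents in population 1 playing its first action. We use potentials $f(j)$ with increments in $\{0,\pm\lambda/n\}$. These are $\lambda$-Lipschitz. Put
$$b=\lfloor n_1/5\rfloor,\qquad w=\lceil2\eta n\rceil,\qquad q=\lfloor b/(8w)\rfloor .$$
The hypotheses give $b\ge n_1/6$, $\ 2\le w\le3\eta n$, and $q\ge\max\{1,\ n_1/(144\eta n)-1\}$.

**Step 1, a family of potentials.** Let $A=\{j\le b\}$, $\ \mathcal M=\{2b\le j\le3b\}$ and $B=\{j\ge n_1-b\}$. Let $f$ fall at full slope across $A$, vanish on $\mathcal M$, and rise at full slope across $B$.

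In each of the ranges $(b,2b)$ and $(3b,4b)$, place $q$ *slots* of $w$ consecutive increments. Separate the slots from one another and from the ends of the range by at least two increments. Each slot has a sign $+1$, $0$ or $-1$, according to whether $f$ rises, stays flat or falls across it in the direction of $\mathcal M$. All remaining increments are zero.

A nonzero slot changes $f$ by $\lambda w/n\ge2\varepsilon$. Outside $A\cup B$ we have $|f|\le\lambda b/(8n)$, while both end peaks have height at least $7\lambda b/(8n)$. So the $\varepsilon$-optimal states lie in $A\cup B$. If the peaks differ, they all lie on the higher side.

**Step 2, factorization.** Normalize the reversible measure by $\pi(\mathcal M)=1$. Fix a path from level 0 to level $n_1$ that moves the agents of population 1 one at a time from the second action to the first. Every state connects to this path without changing level.

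The rates at level $j$ depend on $f$ only through the two increments adjacent to $j$. So the detailed-balance ratio on any edge involves at most one slot, and edges within $A$, $\mathcal M$ or $B$ involve none. Multiplying these ratios gives
$$\pi(A)=c_A\prod_{i=1}^qg_i(\xi_i),\qquad\pi(B)=c_B\prod_{i=1}^qg_i'(\xi_i'),$$
where $\xi$ and $\xi'$ are the left and right signs. All factors are positive, and we normalize them so that $g_i(0)=g_i'(0)=1$.

Efficiency puts at least two thirds of the stationary mass on $\varepsilon$-optimal states. Make only $\xi_i$ nonzero. Its two signs give $c_Ag_i(-1)\ge2c_B$ and $c_B\ge2c_Ag_i(+1)$. Hence $g_i(-1)\ge4g_i(+1)$, and likewise for $g_i'$.

**Step 3, a trap.** When all signs are $+1$, we have $\pi(A)+\pi(B)\ge2$. Suppose $\pi(A)\ge1$; the other case is symmetric. Change every sign to $-1$ except $\xi_1$. Then $\pi(A)\ge4^{q-1}$, but the right peak is the higher one. So $\mathsf P_T(x,B)\ge2/3$ for every $x\in A$.

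Apply (3) to the function that equals 1 to the left of $\mathcal M$, equals 0 to its right, and is linear in $j$ across it. This gives
$$\tfrac23\,4^{q-1}\le Tn/b^2 .$$
The bounds on $b$ and $q$ now yield
$$T\ge\frac{n_1^2}{864\,n}\,4^{\,n_1/(144\eta n)},$$
which implies the theorem. ∎
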